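\documentclass[10pt,letterpaper]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\setlist{nosep,leftmargin=1.5em}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Bern}{\operatorname{Bern}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\cC}{\mathcal{C}}

\title{\bfseries Tool Caches That Pass Every $k$-Output Test\\ Can Still Reverse Policy Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A tool cache can give each rollout the correct reward distribution and still
reverse the expected group-normalized update (Gupta, 2026). We determine how far
this counterexample survives stronger correctness requirements. Call a cache
$k$-wise correct if any $k$ of its outputs have exactly the law of independent
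executions. In Gupta's two-action model, with rewards in $[0,1]$ and group size
$G\to\infty$, we find the largest expected-reward gap that such a cache can
reverse, including the leading constant, uniformly in $k$. The gap has order
$G^{-2/3}$ for $k=2,3$, order $G^{-4/5}$ for $k=4,5$, and order
$G^{-2j/(2j+1)}$ for fixed $k\in\{2j,2j+1\}$. It falls to the level of independent
execution precisely when $k\geq(1-o(1))\ln G$. The same rates hold for arbitrary
policies with bounded scores, so richer environments improve the examples by at
most a constant factor. For $k=1$, broadcasting one result is asymptotically the
worst cache if and only if the tool is chosen with probability at most $3/4$.
An explicit pairwise-correct cache reverses the update at $G=64$. The results
concern one expected update and make no claim about measured training performance.
\end{abstract}

\section{Introduction}
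An audit of a stochastic cache examines a few outputs at a time, while a
group-normalized learner consumes the whole group. Gupta \cite{gupta} showed that
examining one output is not enough. A cache that broadcasts one fresh tool result
to the group has correct marginals, yet it can make the expected GRPO update
favor the worse action.

That cache is easy to detect, because any two of its outputs are equal. The
natural response is to require the correct joint law for pairs, or for any $k$
outputs. Pairwise correctness already gives the group's empirical moments the
same means and variances as independent execution. This leaves a quantitative
question: \emph{if every $k$ outputs of a cache are distributed exactly as fresh
executions, how large a difference in expected reward can it still reverse?}

Table~\ref{tab:rates} gives the answer. No fixed order recovers the guarantee of
independent execution. Each even order improves the exponent, the following odd
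order adds nothing asymptotically, and the improvement ends at $k=\ln G$.

\begin{table}[ht]
\centering
\caption{Largest reversible reward gap at tool probability $p=1/2$, up to a
factor $1+o(1)$.}
\label{tab:rates}
\begin{tabular}{lccccc}
\toprule
Order $k$ & $1$ & $2,3$ & $4,5$ & $\beta\ln G$, $0<\beta<1$ & $\geq\ln G$\\
\midrule
Gap & $1/2$ & $2G^{-2/3}$ & $2^{7/5}G^{-4/5}$ &
$\beta e^{1/\beta-1}(\ln G)/G$ & $(\ln G)/G$\\
\bottomrule
\end{tabular}
\end{table}

The extremal tool usually loses a little to a constant alternative and
occasionally wins a lot. In a group with no win, normalization inflates the small
loss to an update of maximal size. Independent execution makes such groups
exponentially rare in the expected number of wins. For fixed $k$, a $k$-wise
correct cache can keep them polynomially likely. Most of the work lies in proving
that no other reward law or coupling does more damage. We prove three results:
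\begin{enumerate}
\item The asymptotic reversal threshold for every $k\geq2$, with its constant,
and the critical order $\ln G$ (Theorem~\ref{thm:main} and
Corollary~\ref{cor:order}).
\item The limiting threshold for $k=1$, which identifies when Gupta's cache is
extremal (Theorem~\ref{thm:marginal}).
\item A nonasymptotic ascent guarantee of matching order for arbitrary policies
with bounded scores (Theorem~\ref{thm:general}).
\end{enumerate}
For an auditor, these results convert the order of a distributional check into
the size of the preferences that the check protects.

\section{Related work and scope}
\paragraph{Group normalization.}
GRPO divides centered rewards by their within-group standard deviation
\cite{shao}. Liu et al.\ remove this division because of the bias it introduces
\cite{liu}. Che et al.\ show that it can erase the size of a penalty in a
three-reward model \cite{che}. The loss of reward magnitude that drives our
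examples is the mechanism identified there and in \cite{gupta}.

\paragraph{Dependent rollouts.}
The closest work is \cite{gupta}, whose model and estimator we adopt. It compares
independent execution with complete sharing. Sakib studies the variance effects
of sharing a noise schedule and notes that the normalized mean can also change
\cite{sakib}. Lee analyzes rollouts that share a sampled prefix \cite{lee}, and
Xin measures dependence among verifier errors \cite{xin}. These papers examine
particular forms of dependence. We optimize over all couplings that satisfy a
given order of correctness.

\paragraph{Limited independence and self-normalization.}
Benjamini, Gurel-Gurevich and Peled \cite{bgp} and Peled, Yadin and Yehudayoff
\cite{pyy} estimate how likely $k$-wise independent bits are to all take a given
value. Our lower bound uses these extremal laws through Pr\'ekopa's description
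of the dual optimizer \cite{prekopa}. The optimal pairwise law used in
Section~\ref{sec:witness} is known; see \cite[Proposition A]{berend}. Elementary
symmetric polynomials are an established tool for tail bounds under limited
independence \cite{sss,gy}. Our reduction to a self-normalized sum parallels
Efron's identity for Student's statistic \cite{efron}, for which skewed two-point
laws are familiar hard cases \cite{novak}.

\section{Model and estimators}
Each of $G$ rollouts independently selects $a_i\sim\Bern(p)$, with $0<p<1$ fixed.
Action A ($a_i=0$) pays a constant $c\in[0,1]$. Action B ($a_i=1$) calls a tool
whose reward $Y\in[0,1]$ has mean $\mu$. The derivative of expected return in the
policy logit is $p(1-p)(\mu-c)$.

\paragraph{Execution laws.}
A cache is \emph{$k$-wise correct} if, conditional on the action vector, every
set of at most $k$ B rewards consists of independent copies of $Y$. Broadcasting
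is $1$-wise correct, and $G$-wise correctness is independent execution. Our upper
bounds allow the coupling to depend on the entire action vector. Our asymptotic
lower bounds use only a \emph{tape}: a sequence drawn independently of the
actions, whose $\ell$th entry answers the $\ell$th B call.

\paragraph{Updates.}
With $\bar r$ and $s_r$ the mean and population standard deviation of the group's
rewards, set
\begin{equation}
U_\epsilon=\frac1G\sum_{i=1}^G(a_i-p)\frac{r_i-\bar r}{s_r+\epsilon},
\qquad U=U_0,
\end{equation}
where $0/0=0$. The \emph{reversal threshold} is
\begin{equation}
\Delta_k(G,p)=\sup\bigl\{|\mu-c|:(\mu-c)\E[U]\leq0\bigr\},
\end{equation}
with the supremum over $c$, the law of $Y$, and all $k$-wise correct caches. Any
larger gap gives an expected update of strictly correct sign. The map
$r\mapsto1-r$ negates both $U$ and $\mu-c$, so we may assume $\mu>c$.

\paragraph{Self-normalized form.}
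Let $N=\sum_i a_i$ and $w_G(n)=\sqrt{n(G-n)}/G$. If $N\in\{0,G\}$, then $U=0$.
Otherwise, given $N=n$, let $X_1,\dots,X_n$ be the B rewards minus $c$, and put
\[
S=\sum_\ell X_\ell,\qquad Q=\Bigl(\sum_\ell X_\ell^2\Bigr)^{1/2},\qquad
T=S/Q\in[-\sqrt n,\sqrt n].
\]
The centered numerator is $(G-n)S/G^2$, and $s_r^2=Q^2/G-S^2/G^2$. Hence
\begin{equation}
U=\Bigl(1-\frac nG\Bigr)\frac{T}{\sqrt{G-T^2}},\qquad |U|\leq w_G(n)\leq\frac12.
\label{eq:self}
\end{equation}
Suppose $Y$ is Bernoulli, $0<c<1$, and $K$ calls succeed. Then $T=-\sqrt n$ if
$K=0$. In general $T\leq\sqrt K$, by Cauchy--Schwarz on the positive summands.
Therefore
\begin{equation}
U\leq\Bigl(1-\frac nG\Bigr)\sqrt{\frac K{G-K}}-w_G(n)\mathbf 1\{K=0\}.
\label{eq:bern}
\end{equation}
Call $N$ \emph{typical} if $|N-pG|\leq G^{2/3}$. By Hoeffding's inequality,
atypical groups contribute at most $\exp(-2G^{1/3})$ to $\E[U]$ in absolute value.

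\section{Sharp consequences of $k$-wise correctness}
For $j\geq1$ define
\begin{equation}
\Lambda_j=\left(\frac{(j!)^2\,pG}{1-p}\right)^{1/(2j+1)}.
\label{eq:Lambda}
\end{equation}

\begin{theorem}[The reversal threshold at every order]
\label{thm:main}
Fix $0<p<1$. As $G\to\infty$, uniformly over $k\geq2$,
\begin{equation}
\Delta_k(G,p)=(1+o(1))\frac{\Lambda_j}{pG},\qquad
j=\min\bigl\{\lfloor k/2\rfloor,\lfloor(\ln G)/2\rfloor\bigr\}.
\end{equation}
The lower bound is achieved by strict reversals with a Bernoulli tool and a tape.
\end{theorem}

Sections~\ref{sec:lower} and~\ref{sec:upper} prove the two directions. Both use
another form of \eqref{eq:Lambda}. By Stirling's formula, the ratio of $(j!)^2$ to
$((2j+1)/(2e))^{2j+1}$ lies between two positive constants. Thus
\begin{equation}
\Lambda_j=\Bigl(j+\frac12\Bigr)e^{x_j-1}=\frac{L_j}2\cdot\frac{e^{x_j-1}}{x_j},
\qquad x_j=\frac{L_j}{2j+1},\qquad L_j=\ln G+O(1),
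\label{eq:stirling}
\end{equation}
uniformly in $j$. For $1\leq j\leq(\ln G)/2$, this and $e^{x-1}\geq x$ give
\begin{equation}
x_j\geq1-o(1),\qquad \tfrac12\ln G-O(1)\leq\Lambda_j\leq O(G^{1/3}\ln G).
\label{eq:range}
\end{equation}

\begin{corollary}[The critical order is $\ln G$]
\label{cor:order}
If $k\geq2$ and $k/\ln G\to\beta\in[0,\infty]$, then
\[
\frac{\Delta_k(G,p)}{\Delta_G(G,p)}\longrightarrow
\begin{cases}
\infty,&\beta=0,\\
\beta e^{1/\beta-1}>1,&0<\beta<1,\\
1,&\beta\geq1.
\end{cases}
\]
\end{corollary}
\begin{proof}
In \eqref{eq:stirling}, $x_j\to1/\min\{\beta,1\}$ for the numerator and $x_j\to1$
for the denominator.
\end{proof}
When $\beta<1$, our examples can be taken with gaps larger than $\Delta_G$.
Independent execution then has the correct sign on the same tool, so the
reversal is caused by the cache.

\subsection{A tape that attains the threshold}
\label{sec:lower}
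We need a tape that is often entirely zero. The estimate in
\cite[Theorem 1.1]{pyy} loses factors that would affect our constant, so
Appendix~\ref{app:tape} derives the version used here.

\begin{lemma}
\label{lem:tape}
Let $2\leq2j<m$ and $0<q<1$, and suppose
$\rho=\sqrt{j/((m+1-j)q(1-q))}<1$. There are $m+1$ bits, $(2j+1)$-wise independent
with marginal $\Bern(q)$, that all vanish with probability at least
\[
(1-q)\,\frac{1-\rho}{1+\rho}\,\frac1\Phi,\qquad
\Phi=\sum_{i=0}^j\binom mi\Bigl(\frac q{1-q}\Bigr)^i.
\]
\end{lemma}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Fix $0<\gamma<1/4$. All error terms below are uniform in $k$. Put
\[
\lambda=e^{-\gamma}\Lambda_j,\qquad q=\frac\lambda{pG},\qquad c=\gamma q,\qquad
m=\lceil pG+G^{2/3}\rceil,
\]
and let $Y\sim\Bern(q)$. We claim that, for large $G$, some $k$-wise independent
tape has its first $m$ entries zero with probability
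\begin{equation}
\pi_0\geq e^\gamma\sqrt{(1-p)q}.
\label{eq:pi}
\end{equation}

\emph{Case $x_j\leq1+2\gamma$.} Since $x-1-\ln x\leq(x-1)^2/2$ for $x\geq1$,
\eqref{eq:stirling} and \eqref{eq:range} give
$\lambda\leq(e^{-\gamma/2}+o(1))(\ln G)/2$. A fully independent tape has
\[
\pi_0=(1-q)^m=e^{-(1+o(1))\lambda}\geq G^{-e^{-\gamma/2}/2-o(1)}.
\]
As $\sqrt q=G^{-1/2+o(1)}$ in this case, \eqref{eq:pi} follows.

\emph{Case $x_j>1+2\gamma$.} For large $G$ this forces
$j<\lfloor(\ln G)/2\rfloor$, so $k\leq2j+1$. By \eqref{eq:stirling},
$u=j/\lambda\leq e^{-\gamma}$. Take the bits of Lemma~\ref{lem:tape} and extend
them to length $G$ with independent bits. We have $\rho^2=(1+o(1))u$ and
$\lambda\leq mq/(1-q)=\lambda(1+O(G^{-1/3}))$. Since $j\leq\ln G$, comparison with
a geometric series gives $\Phi\leq(1+o(1))\lambda^j/(j!(1-u))$. Using
\eqref{eq:Lambda},
\[
\pi_0\geq(1-o(1))(1-\sqrt u)^2\frac{j!}{\lambda^j}
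=(1-o(1))(1-\sqrt u)^2e^{\gamma(j+1/2)}\sqrt{(1-p)q}.
\]
If $j$ exceeds a constant depending on $\gamma$, then $u\leq e^{-\gamma}$ gives
\eqref{eq:pi}. For the remaining $j$, it follows from $u\to0$ and $j+1/2\geq3/2$.

Now condition on a typical $N$, so that $N\leq m$. Pairwise independence gives
$\E[K\mid N]=(1+o(1))\lambda$ and $\E[K^2\mid N]\leq Nq+N^2q^2=o(G\lambda)$. Hence
\[
\E\Bigl[\frac K{G-K}\Bigm|N\Bigr]
\leq\E\Bigl[\frac KG+\frac{K^2}{G(G-m)}\Bigm|N\Bigr]=(1+o(1))pq.
\]
By \eqref{eq:bern}, Jensen's inequality and \eqref{eq:pi},
\[
\E[U\mid N]\leq(1+o(1))(1-p)\sqrt{pq}-(1-o(1))\sqrt{p(1-p)}\,\pi_0
\leq-(e^\gamma-1-o(1))(1-p)\sqrt{pq}.
\]
Since $pq\geq1/G$, atypical groups cannot change this sign. The reversed gap is
$q-c=(1-\gamma)e^{-\gamma}\Lambda_j/(pG)$. Let $\gamma\downarrow0$.
\end{proof}

\subsection{No reward law or coupling does worse}
\label{sec:upper}
For $t>0$, let $\cC_t=\{S<0,\ Q<t\}$ be the event of a negative sum with a small
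normalizer. The first lemma shows that only these events can overturn a large
positive mean. The second bounds their probability with the sharp factorial
constant. We write $x^\pm=\max\{\pm x,0\}$.

\begin{lemma}
\label{lem:drift}
Let $\lambda\geq1$, $v>0$, $W=\max\{\lambda,v\}\leq n$, $\kappa\geq1$,
$0<\eta\leq1/2$ and $0<\tau\leq\eta\sqrt W$. Let $S$ and $Q\geq0$ be any random
variables with
\[
|S|\leq\sqrt n\,Q,\qquad \E[S]\geq\lambda-1,\qquad
\|S-\lambda\|_2\leq2\sqrt v,\qquad \|Q^2-v\|_2\leq2\sqrt v.
\]
Let $H$ be a continuous function on $[-\sqrt n,\sqrt n]$ with $H(t)\geq t$ for
$t\geq0$ and $H(t)\geq-\min\{\kappa|t|,\ |t|+\kappa t^2/\sqrt n\}$ for $t<0$.
Then $T=S/Q$ satisfies
\begin{equation}
\sqrt W\,\E[H(T)]\geq\lambda-\sqrt\lambda-\frac{7\kappa}{\eta^2}
-\frac{2\kappa W}\tau\sqrt{\Pr(\cC_{\eta\sqrt W}\setminus\cC_\tau)}
-\kappa\sqrt{nW}\,\Pr(\cC_\tau).
\label{eq:drift}
\end{equation}
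\end{lemma}
\begin{proof}
For $Q>0$, convexity of $x^{-1/2}$ and $W\geq v$ give
\[
\frac{\sqrt W}Q\geq1-\frac{Q^2-W}{2W}\geq1-\frac{|Q^2-v|}{2W}.
\]
Multiply by $S^+$, which vanishes when $Q=0$, and apply Cauchy--Schwarz:
\[
\sqrt W\,\E[T^+]\geq\E[S^+]-(\lambda+2\sqrt v)\frac{\sqrt v}W
\geq\E[S^+]-\sqrt\lambda-2.
\]

Next, $\|S^-\|_2\leq2\sqrt v$. Consider $F=\{S<0,\ Q\geq\eta\sqrt W\}$. If
$v\leq\lambda$, then $S^-\leq(S-\lambda)^2/(4\lambda)$ gives $\E[S^-]\leq1$, so
$\sqrt W\,\E[T^-;F]\leq1/\eta$. If $v>\lambda$, then on $F$
\[
\frac{\sqrt W}Q-1=\frac{v-Q^2}{Q(Q+\sqrt v)}\leq\frac{|Q^2-v|}{\eta v},
\]
and Cauchy--Schwarz gives $\sqrt W\,\E[T^-;F]\leq\E[S^-]+4/\eta$. In both cases
$\E[T^2;F]\leq4/\eta^2$. Since $W\leq n$,
\[
\sqrt W\,\E[H(T);F]\geq-\E[S^-]-4/\eta-4\kappa/\eta^2.
\]

On $\cC_{\eta\sqrt W}\setminus\cC_\tau$, use $H(T)\geq-\kappa S^-/\tau$ and
Cauchy--Schwarz. On $\cC_\tau$, use $H(T)\geq-\kappa\sqrt n$. These give the last
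two terms of \eqref{eq:drift}. Add the four contributions and use
$\E[S]\geq\lambda-1$ and $3+4/\eta\leq3\kappa/\eta^2$.
\end{proof}

\begin{lemma}
\label{lem:collapse}
Let $X_1,\dots,X_n\in[-1,1]$ be identically distributed and $2i$-wise
independent, with $S=\sum X_\ell$ and $Q^2=\sum X_\ell^2$. Put
$\lambda=n\E[X_1]>0$, $v=n\E[X_1^2]$ and $W=\max\{\lambda,v\}$. If
$0<\eta<1/2$ and
\begin{equation}
t^2\leq\eta W,\qquad (2i+1)\bigl(W/\sqrt n+t\bigr)\leq\eta W,
\label{eq:cond}
\end{equation}
then $\Pr(\cC_t)\leq(1-2\eta)^{-2i}\,i!/W^i$.
\end{lemma}
\begin{proof}
Let $e_h$ denote the $h$th elementary symmetric polynomial. We first show that
if $z\in\mathbb R^n$ has Euclidean norm at most $b$, where $b>0$, and sum
$\sigma\geq(2i+1)b$, then
\begin{equation}
i!\,e_i(z)\geq(\sigma-b)^i.
\label{eq:newton}
\end{equation}
We prove by induction on $h\leq i$ that $he_h\geq(\sigma-b)e_{h-1}$, which implies
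$e_h\geq2be_{h-1}>0$. The earlier steps give
$0<e_{h-s}\leq(2b)^{1-s}e_{h-1}$ for $1\leq s\leq h$, and
$|\sum_\ell z_\ell^s|\leq b^s$ for $s\geq2$. Newton's identity yields
\[
he_h=\sum_{s=1}^h(-1)^{s-1}e_{h-s}\sum_\ell z_\ell^s
\geq e_{h-1}\Bigl(\sigma-b\sum_{s\geq2}2^{1-s}\Bigr)=(\sigma-b)e_{h-1}.
\]
Multiplying these inequalities proves \eqref{eq:newton}.

Define $z_\ell=\lambda/n-X_\ell$ if $v\leq\lambda$, and $z_\ell=v/n-X_\ell^2$
otherwise. In either case $\E[z_\ell]=0$ and $\E[z_\ell^2]\leq W/n$. Distinct
monomials of $e_i(z)$ are orthogonal by $2i$-wise independence. Thus
\[
\E[e_i(z)^2]\leq\binom ni(W/n)^i\leq W^i/i!.
\]
On $\cC_t$, the sum of the $z_\ell$ is $\lambda-S\geq W$ in the first case and
$v-Q^2\geq(1-\eta)W$ in the second. In both cases the norm of $z$ is at most
$b=W/\sqrt n+t$, since $X_\ell^4\leq X_\ell^2$. By \eqref{eq:cond} and
\eqref{eq:newton}, $e_i(z)\geq((1-2\eta)W)^i/i!$ on $\cC_t$. Apply Markov's
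inequality to $e_i(z)^2$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Fix $\gamma>0$ and choose $\eta\in(0,1/2)$ with $(1-2\eta)^{-2}=e^{\gamma/2}$.
Suppose $\mu-c\geq e^{2\gamma}\Lambda_j/(pG)$. Condition on any action vector with
typical $N=n$, and define $\lambda,v,W$ as in Lemma~\ref{lem:collapse}. For $G$
large in terms of $p$ and $\gamma$ alone,
\[
n\geq W\geq\lambda\geq e^\gamma\Lambda_j\geq\tfrac12\ln G-O(1).
\]
Pairwise independence gives $\Var(S)\leq v$ and $\Var(Q^2)\leq v$. Take
$H(t)=t/\sqrt{1-t^2/G}$ and $\kappa=(1-n/G)^{-1/2}$. Convexity in $t^2$ gives
\[
1\leq(1-t^2/G)^{-1/2}\leq1+(\kappa-1)t^2/n\qquad(|t|\leq\sqrt n),
\]
so Lemma~\ref{lem:drift} applies.

If $j=1$, take $\tau=\eta\sqrt W$. The fourth term of \eqref{eq:drift} vanishes.
If $j\geq2$, take $\tau=\eta/10$. Lemma~\ref{lem:collapse} with $i=2$ and
$t=\eta\sqrt W$ gives $\Pr(\cC_{\eta\sqrt W})\leq2e^\gamma/W^2$, so the fourth
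term is $O(1)$. Here \eqref{eq:cond} holds for $i\leq2$ and $t=\eta\sqrt W$
because $n,W\to\infty$. It also holds for $i=j$ and $t=\eta/10$, because
$2j+1\leq\min\{\eta\sqrt n/2,\,5W\}$.

In both cases, then, Lemma~\ref{lem:collapse} applies with $i=j$ and $t=\tau$.
Since $\kappa\sqrt n\,j!=(1+o(1))\Lambda_j^{j+1/2}$ and $W\geq\lambda$,
\[
\kappa\sqrt{nW}\,\Pr(\cC_\tau)
\leq\kappa\sqrt n\,j!\,e^{\gamma j/2}\lambda^{1/2-j}
=(1+o(1))\lambda\,e^{\gamma j/2}\Bigl(\frac{\Lambda_j}\lambda\Bigr)^{j+1/2}
\leq(1+o(1))e^{-\gamma}\lambda.
\]
Therefore $\sqrt W\,\E[H(T)]\geq(1-e^{-\gamma}-o(1))\lambda\geq1$. By
\eqref{eq:self}, the conditional expected update is at least $(1-n/G)/G$. This
dominates the contribution of atypical groups, so $\E[U]>0$. Let
$\gamma\downarrow0$.
\end{proof}

\subsection{The worst marginally correct cache}
Under broadcasting, $\E[U]$ has the sign of $\Pr(Y>c)-\Pr(Y<c)$
\cite[Theorem 1]{gupta}. A reversal with $\mu>c$ therefore requires
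$\mu-c\leq\Pr(Y>c)\leq1/2$, and Bernoulli tools approach this bound. Other
marginally correct caches can exceed it.

\begin{theorem}[When broadcasting is extremal]
\label{thm:marginal}
For $0<p<1$,
\[
\lim_{G\to\infty}\Delta_1(G,p)=\Gamma(p):=
\max_{0\leq t\leq1}\frac{t^2}{(1+t)(1-p+pt^2)}.
\]
This equals $1/2$ for $p\leq3/4$, exceeds $1/2$ for $p>3/4$, and tends to $1$ as
$p\uparrow1$.
\end{theorem}
\begin{proof}
The maximand equals $1/2$ at $t=1$. Its derivative has the sign of
$(1-p)(2+t)/t^3-p$, which decreases in $t$ and equals $3-4p$ at $t=1$. The
maximand is at most $1$, and at $t=(1-p)^{1/3}$ it tends to $1$ as $p\uparrow1$.
This proves the claims about $\Gamma$.

For the upper bound, fix an action vector with $\alpha=N/G\in(0,1)$. Let $c+d$
and $\hat\sigma^2$ be the empirical mean and variance of the B rewards. Then
\[
u:=\frac U{w_G(N)}=\frac{\sqrt{1-\alpha}\,d}{\sqrt{\hat\sigma^2+(1-\alpha)d^2}}
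\in[-1,1].
\]
We claim that $d\leq\Gamma(\alpha)(1+u)$. This is immediate for $d\leq0$. For
$0<d\leq1/2$ it follows from $u>0$ and $\Gamma\geq1/2$. For $d>1/2$, we have
$\hat\sigma^2\leq(c+d)(1-c-d)\leq d(1-d)$. Hence
$u\geq t:=\sqrt{(1-\alpha)d/(1-\alpha d)}$, and
$d=t^2/(1-\alpha+\alpha t^2)\leq\Gamma(\alpha)(1+t)$, proving the claim. Marginal
correctness now gives $\E[u\mid a]\geq(\mu-c)/\Gamma(\alpha)-1$. If $\mu-c$
exceeds $\Gamma(p)$ by a fixed amount, continuity of $\Gamma$ bounds this away
from zero on typical groups. Thus $\E[U]>0$ for large $G$.

For the lower bound, take a maximizing $t$, put $x=t^2/(1-p+pt^2)$, and fix
$0<\zeta<1/(1+t)$. With probability $\zeta$, fill the tape with independent
$\Bern(x)$ bits; otherwise fill it with zeros. Its marginals are $\Bern(\zeta x)$.
For $0<c<\zeta x$, \eqref{eq:bern} and the law of large numbers give
\[
\limsup_{G\to\infty}\E[U]\leq\sqrt{p(1-p)}\,\bigl(\zeta t-(1-\zeta)\bigr)<0.
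\]
The gap $\zeta x-c$ approaches $\Gamma(p)$ as $c\downarrow0$ and
$\zeta\uparrow1/(1+t)$.
\end{proof}

\subsection{A positive stabilizer}
The reversals of Section~\ref{sec:lower} persist for $U_\epsilon$ whenever
$\epsilon=o(\Lambda_j/G)$, that is, whenever the stabilizer is small relative to
the gap. Indeed, $U_\epsilon=Us_r/(s_r+\epsilon)$. The nonnegative upper bound
\eqref{eq:bern} remains valid for $K\geq1$. On typical groups with $K=0$, we have
$s_r=w_G(N)\gamma q$, so $s_r/(s_r+\epsilon)\to1$. The rest of the proof is
unchanged.

\section{Beyond two actions}
One might hope for larger reversals from more actions, several tools, or
multi-turn policies. The next result rules this out up to an absolute constant.
Let $\psi_i$ be the policy score of rollout $i$ along a fixed parameter
direction, scaled so that $|\psi_i|\leq1$. The derivative of expected return in
that direction is $\E[\psi_ir_i]$.

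\begin{theorem}[An ascent guarantee for arbitrary policies]
\label{thm:general}
There is an absolute constant $C$ with the following property. Let $j\geq1$, and
let the pairs $(\psi_i,r_i)\in[-1,1]\times[0,1]$, $1\leq i\leq G$, be identically
distributed and $2j$-wise independent, with $\E[\psi_i]=0$. Then
\[
\E[\psi_1r_1]\geq Cj\,G^{-2j/(2j+1)}
\quad\Longrightarrow\quad
\E\Bigl[\frac1G\sum_{i=1}^G\psi_i\frac{r_i-\bar r}{s_r}\Bigr]>0.
\]
For large $G$ and every $1\leq j\leq(\ln G)/2$, the implication fails if $C$ is
replaced by a sufficiently small absolute constant, even under $(2j+1)$-wise
independence.
\end{theorem}
\begin{proof}
Put $\delta=\E[\psi_1r_1]$, $\lambda=G\delta$, $X_i=r_i-\E[r_i]$,
$v=G\E[X_1^2]$, $W=\max\{\lambda,v\}\leq G$ and $B=\sum_iX_i$. Define
\[
S=\sum_i\psi_i(r_i-\bar r)=\sum_i\psi_iX_i-\bar\psi B,\qquad
Q^2=\sum_i(r_i-\bar r)^2=\sum_iX_i^2-B^2/G.
\]
The update is $T/\sqrt G$ with $T=S/Q$, and $|S|\leq\sqrt G\,Q$. Pairwise
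independence gives $\E[S]=\lambda-\delta\geq\lambda-1$. Also
\[
|S-\lambda|\leq\Bigl|\sum_i(\psi_iX_i-\delta)\Bigr|+|B|,\qquad
|Q^2-v|\leq\Bigl|\sum_i(X_i^2-v/G)\Bigr|+|B|.
\]
Each of the three centered sums on the right has variance at most $v$ and
summands bounded by $2$. In particular, the hypotheses of Lemma~\ref{lem:drift}
hold with $n=G$.

For independent summands, Bernstein's inequality bounds the $L^{2j}$ norm of such
a sum by $C_0(\sqrt{jv}+j)$, with $C_0$ absolute \cite[Chapter 2]{blm}. The $2j$th
moment is the same under $2j$-wise independence. Since $W\geq\lambda\geq j$, both
$S-\lambda$ and $Q^2-v$ have $L^{2j}$ norm at most $4C_0\sqrt{jW}$. On
$\cC_{\sqrt W/2}$, we have $|S-\lambda|\geq W$ if $v\leq\lambda$, and
$|Q^2-v|\geq3W/4$ otherwise. Thus $\Pr(\cC_{\sqrt W/2})\leq(C_1j/W)^j$ for an
absolute $C_1$.

Apply Lemma~\ref{lem:drift} with $H(t)=t$, $\kappa=1$, $\eta=1/2$ and
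$\tau=\sqrt W/2$. Using $W\geq\lambda\geq CjG^{1/(2j+1)}$,
\[
\sqrt W\,\E[T]\geq\lambda-\sqrt\lambda-28-\sqrt{G\lambda}\,(C_1j/\lambda)^j
\geq\lambda-\sqrt\lambda-28-\lambda(C_1/C)^j.
\]
This is positive when $C$ is large.

For optimality, use Theorem~\ref{thm:main} with $p=1/2$, $k=2j+1$ and
$\psi_i=a_i-1/2$. Given the actions, any $k$ rewards have a product law determined
by their own actions. The pairs $(\psi_i,r_i)$ are therefore $k$-wise independent.
Finally, $\delta=(\mu-c)/4$, and $\Lambda_j$ is at least a constant multiple of
$jG^{1/(2j+1)}$ by \eqref{eq:stirling}.
\end{proof}

\section{A finite witness}
\label{sec:witness}
The separation between pairwise correctness and independence already occurs at
$G=64$. Take $p=1/2$, $c=0.001$ and $Y\sim\Bern(4/63)$. Action B is better by more
than $0.062$.

\paragraph{Pairwise-correct execution.}
With probability $256/315$, mark five uniformly chosen rollouts; otherwise mark
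none. Do this independently of the actions. A B call succeeds exactly when its
rollout is marked. A given rollout is marked with probability $4/63$, and a given
pair with probability $(4/63)^2$, so the cache is pairwise correct.

Here $\Pr(K=0)=59/315+8/315=67/315$. Given the marks and $K=0$, the count $N$ is
$\Bin(64,1/2)$ or $\Bin(59,1/2)$. In either case $w_G\geq2w_G^2$ gives a
conditional mean of $w_G(N)$ above $0.489$. Given five marks and $K=h$, the mean
of $G-N$ is $34.5-h$. By \eqref{eq:bern},
\[
\E[U]\leq\frac{256}{315}\sum_{h=1}^5\frac{\binom5h}{32}\,\frac{34.5-h}{64}
\sqrt{\frac h{64-h}}-0.489\cdot\frac{67}{315}<0.0784-0.1040<-0.025.
\]

\paragraph{Independent execution.}
Now $K\sim\Bin(64,2/63)$; write $b_h=\Pr(K=h)$. Given $K=h$, the mean of $G-N$ is
$63(64-h)/122$. For $h\geq1$ we have $S\geq h-0.064$ and
$Q^2=h-2ch+Nc^2\leq h$. Use \eqref{eq:self} and discard the nonnegative terms
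with $h>6$:
\[
\E[U]\geq\sum_{h=1}^6b_h\,\frac{63(64-h)}{122\cdot64}\,\frac{h-0.064}{8\sqrt h}
-\frac{b_0}2>0.0763-0.0635>0.012.
\]
The two laws agree on every pair of rollouts, and their expected updates have
opposite signs.

\section{Implications and limitations}
\paragraph{What an audit certifies.}
For large groups, exact pairwise correctness protects gaps above order
$G^{-2/3}$. Adding all triple tests does not change even the leading constant.
Protecting a gap $\delta$ through $2j$-wise correctness, for fixed $j$, requires
and is achieved by groups of size $\Theta(\delta^{-1-1/(2j)})$. Tests of order
above $\ln G$ give no further asymptotic gain in the worst-case gap.

\paragraph{Correctness and cost.}
Our extremal caches are couplings designed with knowledge of the tool's law. They
show what distributional checks can certify. We do not claim that they save
physical calls or that a deployed cache produces them.

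\paragraph{Scope of the results.}
The sharp constants are asymptotic in $G$ at fixed $p$, and need not be accurate
for small groups. The upper bounds are stated for $\epsilon=0$. The lower bounds
for $k\geq2$ do not cover a stabilizer held fixed as $G\to\infty$. We assume exact
$k$-wise laws and analyze one on-policy reward update. Clipping, KL terms,
optimizer state and training trajectories are outside the analysis.

\section{Conclusion}
The failure of marginal correctness is the first level of a hierarchy. A cache
that is correct on every $2j+1$ outputs can reverse reward gaps of order
$G^{-2j/(2j+1)}$, and no bounded-score environment admits a larger order. In the
two-action model we identified the leading constant at every level. A
distributional audit matches the worst-case guarantee of independent execution
once it covers $\ln G$ outputs jointly, and asymptotically no sooner.

\appendix
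\section{A tape that is often entirely zero}
\label{app:tape}
Let $M(m,k)$ be the largest probability that $m$ bits, $k$-wise independent with
marginal $\Bern(q)$, all vanish. We use two published facts, with the roles of
zero and one exchanged. First,
\[
M(m+1,2j+1)=(1-q)M(m,2j)
\]
(\cite{bgp}; see \cite[equation (1.1)]{pyy}). Second, by linear programming
duality and Pr\'ekopa's theorem (\cite{prekopa}; see
\cite[equation (2.5) and Theorem 2.2]{pyy}),
\[
M(m,2j)=\E[P(K)]/P(0),\qquad K\sim\Bin(m,q),
\]
for a monic polynomial $P$ of degree $2j$ whose roots form $j$ pairs of
consecutive integers in $\{1,\dots,m\}$. Thus $P(0)>0$ and $P(x)=R(x)R(x+1)$ with
$\deg R=j$.

\begin{proof}[Proof of Lemma~\ref{lem:tape}]
Take independent $\Bern(q)$ bits $B_1,\dots,B_{m+1}$. Put
$K=B_1+\dots+B_m$, $\chi_\ell=(B_\ell-q)/\sqrt{q(1-q)}$ and
$\chi=(\chi_1,\dots,\chi_m)$. The function $R(K+B_{m+1})$ is symmetric and has
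degree at most $j$ in the bits. Hence, for some coefficients $\alpha_i$,
\[
R(K+B_{m+1})=\sum_{i=0}^j\alpha_ie_i(\chi,\chi_{m+1})=f+(B_{m+1}-q)g,
\]
where $f=\sum_{i=0}^j\alpha_ie_i(\chi)$ and
$g=(q(1-q))^{-1/2}\sum_{i=1}^j\alpha_ie_{i-1}(\chi)$. The $e_i(\chi)$ are
orthogonal with squared norms $\binom mi$, and
$\binom m{i-1}/\binom mi\leq j/(m+1-j)$ for $i\leq j$. Therefore
$\|g\|_2\leq\rho\|f\|_2$. Setting $B_{m+1}=0$ and $B_{m+1}=1$ gives
\[
P(K)=(f-qg)(f+(1-q)g)=f^2+(1-2q)fg-q(1-q)g^2.
\]
Since $\rho<1$ and $|1-2q|+q(1-q)\leq1$, we obtain
$\E[P(K)]\geq(1-\rho)\|f\|_2^2$.

At the all-zero input, $e_i(\chi)^2/\binom mi=\binom mi(q/(1-q))^i$.
Cauchy--Schwarz bounds the values of $|f|$ and $|g|$ there by
$\sqrt\Phi\,\|f\|_2$ and $\sqrt\Phi\,\|g\|_2$. Thus
$P(0)\leq(1+\rho)\Phi\|f\|_2^2$, and
$M(m,2j)\geq(1-\rho)/((1+\rho)\Phi)$. The odd-order identity completes the proof.
\end{proof}

\begin{thebibliography}{99}\small
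\bibitem{gupta} S. Gupta. Marginally correct tool caches can reverse
group-normalized policy updates. arXiv:2609.26866, 2026.
\bibitem{shao} Z. Shao et al. DeepSeekMath: Pushing the limits of mathematical
reasoning in open language models. arXiv:2402.03300, 2024.
\bibitem{liu} Z. Liu et al. Understanding R1-Zero-like training: A critical
perspective. arXiv:2503.20783, 2025.
\bibitem{che} X. Che, Y. Yuan, W. Zhao and C. Yu. Abstention as an action can kill
both the reward gradient and the KL anchor: Collapse law and repair for
error-penalized reinforcement learning. arXiv:2608.00301, 2026.
\bibitem{sakib} N. Sakib. Luck is not skill: When do paired rollouts help
group-relative RL of LLM agents? arXiv:2609.24144, 2026.
\bibitem{lee} H. Lee. Credit assignment when rollouts share a prefix.
arXiv:2612.50673.
\bibitem{xin} E. Xin. Are verifier errors independent within a GRPO group?
Evidence from Qwen2.5 rollouts. arXiv:2609.06386, 2026.
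\bibitem{bgp} I. Benjamini, O. Gurel-Gurevich and R. Peled. On $k$-wise
independent distributions and Boolean functions. arXiv:1201.3261, 2012.
\bibitem{pyy} R. Peled, A. Yadin and A. Yehudayoff. The maximal probability that
$k$-wise independent bits are all 1. \emph{Random Structures \& Algorithms} 38,
2011. arXiv:0801.0059.
\bibitem{prekopa} A. Pr\'ekopa. Boole--Bonferroni inequalities and linear
programming. \emph{Operations Research} 36, 1988.
\bibitem{berend} D. Berend, P. A. Ernst, A. Kontorovich and R. Kumar. Exact
expressions for the maximal probability that all $k$-wise independent bits are 1.
arXiv:2407.18688, 2024.
\bibitem{sss} J. P. Schmidt, A. Siegel and A. Srinivasan. Chernoff--Hoeffding
bounds for applications with limited independence. \emph{SIAM Journal on Discrete
Mathematics} 8, 1995.
\bibitem{gy} P. Gopalan and A. Yehudayoff. Concentration for limited independence
via inequalities for the elementary symmetric polynomials. \emph{Theory of
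Computing} 16, 2020.
\bibitem{efron} B. Efron. Student's $t$-test under symmetry conditions.
\emph{Journal of the American Statistical Association} 64, 1969.
\bibitem{novak} S. Y. Novak. On the T-test. arXiv:2012.14530.
\bibitem{blm} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration
Inequalities}. Oxford University Press, 2013.
\end{thebibliography}
\end{document}
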